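\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title{Rigidity of Wasserstein Scores\\ in Affine Deformation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amari and Matsuda computed the Wasserstein scores of the affine deformation
model with a spherical waveform, and asked for the scores of other waveforms.
We prove three converses of their result for smooth positive waveforms with
finite variance on $\R^d$, $d\ge2$.
First, the Wasserstein information matrix is a rational function of the
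deformation matrix if and only if the waveform is spherical. This is also
equivalent to the scores spanning a finite-dimensional space of functions of
the standardized observation. The equivalence extends to connected open
supports whose convex hull is unbounded or not strictly convex.
Second, for a non-spherical positive waveform, the Wasserstein estimating
functions determine the whole sample up to order.
Third, among positive waveforms with smooth two-dimensional marginals, a
non-spherical one is determined by its scores.
A condition on the support is necessary: we construct non-spherical waveforms
with disconnected support, explicit scores and a rational information matrix,
and show that they are dense in total variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider estimation of an affine deformation of a known shape in $\R^d$,
$d\ge2$, from the viewpoint of Wasserstein geometry.
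The affine deformation model is
\begin{equation}\label{eq:model}
 p(x,\theta)=|\det\Lambda|\,f(\Lambda(x-\mu)),\qquad \theta=(\mu,\Lambda),
\end{equation}
where $\mu\in\R^d$ and $\Lambda$ ranges over all non-singular matrices.
The \emph{waveform} $f$ is a probability density with
\begin{equation}\label{eq:standard}
 \int zf(z)\,dz=0,\qquad \int zz^\top f(z)\,dz=I .
\end{equation}
We assume that $f$ is smooth and positive on an open set $\Omega$ and zero
outside it. We call $f$ \emph{positive} if $\Omega=\R^d$, which is the basic
setting of Amari and Matsuda \cite{AM}. We call it \emph{spherical} if its
distribution is rotation invariant.

In the framework of Li and Zhao \cite{LZ}, the Wasserstein scores
($W$-scores) $S_i$ and the Wasserstein information matrix $G_W$ are given by
\begin{equation}\label{eq:score}
 \nabla_x\cdot(p\,\nabla_xS_i)=-\frac{\partial p}{\partial\theta_i},
 \qquad
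 G_W(\theta)_{ij}=\E_\theta[\nabla_xS_i^\top\nabla_xS_j].
\end{equation}
With the normalization $\E_\theta[S_i]=0$, the $W$-estimator solves the
equations $\sum_{t=1}^nS_i(x_t,\theta)=0$.

For spherical $f$, Theorem~1 and Corollary~1 of \cite{AM} show that these
objects are simple in three ways.
\begin{enumerate}
\item The scores are quadratic polynomials, with coefficients given by a
Sylvester equation. Hence $G_W$ is a rational function of $\Lambda$.
\item The estimating equations involve the sample only through its first two
moments.
\item The scores are the same for all spherical waveforms.
\end{enumerate}
The same paper poses the problems of finding the scores of general affine
deformation models and of finding other models with scores in closed form.
Fukushi, Nakanishi-Ohno and Matsuda \cite{FNM} obtained explicit scores for
one-dimensional location-scale-shape models, and again these do not depend on
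the base density, apart from constants.
Other later work concerns attainment of the Wasserstein--Cram\'er--Rao bound
\cite{NM,GJS} and the trade-off between variance and sensitivity \cite{JYGS}.
We are not aware of a converse to any of the three properties.

We show that, for positive waveforms, none of them extends beyond the spherical
case, even in a much weaker form. Theorem~\ref{th:param} allows any rational
function in place of the Sylvester formula, or any finite family of functions
in place of the quadratic polynomials. Theorem~\ref{th:data} allows any
reduction of the unordered sample in place of two moments.
Theorem~\ref{th:wave}, which assumes smooth two-dimensional marginals, allows
a single pair of waveforms with common scores.

The main idea is to let the deformation flatten the distribution onto a line.
In this limit the gradients of the scores converge to the regression functions
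$\E[\eta^\top Z\mid\xi^\top Z]$ of $Z\sim f$. A rational information matrix
forces these to be polynomials. On the other hand, they are the velocities
with which the one-dimensional marginals of $f$ move as $\xi$ rotates. If the
support is unbounded, a velocity of degree two or more would carry mass to
infinity in finite time. Thus all regressions are linear, which is the
classical characterization of spherical symmetry \cite{Vershik,Hardin,Eaton}.
The flattening limit is an infinitesimal analogue of the degenerate-cost limit
of Carlier, Galichon and Santambrogio \cite{CGS}.

Section~\ref{sec:score} sets up the scores and the flattening limit.
Sections~\ref{sec:param}, \ref{sec:data} and \ref{sec:wave} treat the
dependence of the scores on the parameter, the observations and the waveform.
Section~\ref{sec:ex} gives examples with bounded support, and
Section~\ref{sec:conc} states what remains open.

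\section{Score functions of the affine deformation model}\label{sec:score}

Throughout, $Z\sim f$, and $L^2(f)$ is the Hilbert space of square integrable
vector fields. Let $\cG$ be the closure in $L^2(f)$ of
$\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$, the usual Wasserstein tangent space
\cite[Section 8.4]{AGS}. Its orthogonal complement is
\[
 \cD=\{w\in L^2(f):\nabla\cdot(fw)=0
 \text{ as a distribution on }\R^d\}.
\]
By the local Poincar\'e inequality, every element of $\cG$ is the gradient of a
function in $H^1_{\rm loc}(\Omega)$.
Conversely, $\nabla\psi\in\cG$ whenever $\psi$ is locally Lipschitz on $\R^d$
and $\nabla\psi\in L^2(f)$. To see this, truncate the values of $\psi$,
multiply by a cutoff $\chi(z/R)$, whose gradient is $O(1/R)$, and mollify.
For positive $f$, the same argument applies to every
$\psi\in H^1_{\rm loc}(\R^d)$ with $\nabla\psi\in L^2(f)$.
Testing with linear and quadratic $\psi$ and using \eqref{eq:standard} gives
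\begin{equation}\label{eq:affine}
 Cz+c\in\cD\quad\Longrightarrow\quad c=0,\quad C^\top=-C .
\end{equation}

We take the $W$-score to be the solution of \eqref{eq:score} whose gradient
lies in the tangent space at $p(\cdot,\theta)$. For positive $f$, it is
therefore the only solution with $\E_\theta\|\nabla_xS\|^2<\infty$, up to an
additive constant. The constant matters only in Corollary~\ref{cor:memory}.

For a positive definite matrix $M$ and any $K\in\R^{d\times d}$, put
\[
 G(M,K)=\min\{\E[v(Z)^\top Mv(Z)]:v-Kz\in\cD\}.
\]
The unique minimizer $v_{M,K}$ is linear in $K$ and is characterized by
\begin{equation}\label{eq:char}
 v_{M,K}-Kz\in\cD,\qquad Mv_{M,K}=\nabla\phi_{M,K}\in\cG .
\end{equation}
The potential $\phi_{M,K}$ is smooth on $\Omega$ by elliptic regularity.

\begin{lemma}\label{lem:score}
Let $M=(\Lambda\Lambda^\top)^{-1}$ and $K=-\dot\Lambda\Lambda^{-1}$.
The $W$-score at $\theta$ in the direction $\dot\theta=(\dot\mu,\dot\Lambda)$ is
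\[
 S(x)=\dot\mu^\top(x-\mu)+\phi_{M,K}(\Lambda(x-\mu)),
\]
and $\dot\theta^\top G_W(\theta)\dot\theta=\|\dot\mu\|^2+G(M,K)$.
Moreover, $M\mapsto v_{M,K}\in L^2(f)$ is real analytic.
\end{lemma}

\begin{proof}
When $\theta$ moves, the point $x=\mu+\Lambda^{-1}z$ has velocity
$\dot\mu+\Lambda^{-1}Kz$, whereas $\nabla_xS=\dot\mu+\Lambda^{-1}v_{M,K}(z)$.
By \eqref{eq:char}, their difference multiplied by $p$ has zero divergence.
This is \eqref{eq:score}. Since $\E[v_{M,K}(Z)]=0$, the formula for $G_W$
follows.

Fix $M$ and $K$, and write $v=v_{M,K}$. Let $\Pi$ be the orthogonal projection
onto $\cD$ for the inner product $\langle a,b\rangle=\E[a^\top Mb]$.
For symmetric $H$, put $u_H=\Pi(M^{-1}Hv)$, and let $\cT_H$ be the bounded
self-adjoint operator $w\mapsto\Pi(M^{-1}Hw)$ on $\cD$.
By \eqref{eq:char}, $w=v_{M+H,K}-v$ solves $w+\cT_Hw+u_H=0$.
Hence, for small $H$,
\begin{align}
 v_{M+H,K}&=v-(I+\cT_H)^{-1}u_H,\label{eq:resv}\\
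 G(M+H,K)&=G(M,K)+\E[v^\top Hv]-\langle u_H,(I+\cT_H)^{-1}u_H\rangle .
 \label{eq:resG}
\end{align}
Both $u_H$ and $\cT_H$ are linear in $H$, so the Neumann series gives
analyticity.
\end{proof}

Formula \eqref{eq:resG} is of the same kind as the resolvent representation of
effective conductivity \cite{GP}.
If $f$ is spherical, then $Cz\in\cD$ for every antisymmetric $C$, and
\eqref{eq:char} gives the solution of \cite{AM} in the form
\begin{equation}\label{eq:sph}
 \nabla\phi_{M,K}=Bz,\qquad G(M,K)=\tr(BM^{-1}B),\qquad
 M^{-1}B+BM^{-1}=K+K^\top .
\end{equation}
The solution $B$ of the last equation is unique, symmetric and rational in $M$.

Next, we flatten the distribution onto a subspace $L$. Let $P$ be the
orthogonal projection onto $L$, let $M_0$ be positive definite on $L$, and put
$M_\varepsilon=M_0\oplus\varepsilon I$ on $L\oplus L^\perp$.

\begin{lemma}\label{lem:flat}
The fields $\nabla\phi_{M_\varepsilon,K}$ are bounded in $L^2(f)$ as
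$\varepsilon\to0$. Every weak limit point $u$ lies in $\cG$, takes values in
$L$, and satisfies
\begin{equation}\label{eq:flat}
 \E[(M_0^{-1}u(Z)-PKZ)^\top\nabla\psi(PZ)]=0
\end{equation}
for all Lipschitz functions $\psi$ on $L$.
\end{lemma}

\begin{proof}
Write $v=v_{M_\varepsilon,K}$. By minimality,
$\E[v^\top M_\varepsilon v]\le\E[(KZ)^\top M_\varepsilon KZ]=O(1)$.
Thus, in $\nabla\phi_{M_\varepsilon,K}=M_0Pv+\varepsilon(I-P)v$, the first term
is bounded and the second is $O(\sqrt\varepsilon)$.
The space $\cG$ is weakly closed. Finally, \eqref{eq:flat} is the limit of the
orthogonality of $v-Kz$ and $\nabla(\psi\circ P)$.
\end{proof}

We will use two special cases.
First, let $\xi,\eta$ be orthonormal, $L=\R\xi$, $M_0=1$ and $K=\xi\eta^\top$.
Then $u=a\xi$ for a scalar function $a$. Since $u$ is a gradient, the
derivatives of $a$ in directions orthogonal to $\xi$ vanish on $\Omega$.
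Also, \eqref{eq:flat} says that
\begin{equation}\label{eq:reg}
 \E[a(Z)\mid\xi^\top Z]=\E[\eta^\top Z\mid\xi^\top Z].
\end{equation}
If $f$ is positive, then $a$ depends only on $\xi^\top z$, so $a(Z)$ equals the
right-hand side of \eqref{eq:reg}.

Second, suppose that $f$ is positive, its marginal density on $L$ is smooth,
and $K=PKP$. Then $u$ is the gradient of a function of $Pz$. By \eqref{eq:flat}
and \eqref{eq:char}, it is the field $\nabla\phi_{M_0,K}$ of the marginal
waveform.

\section{Dependence on the deformation parameter}\label{sec:param}

In this section we assume the following condition.
\begin{enumerate}
\item[(S)] $\Omega$ is connected, and its closed convex hull is unbounded or
has a line segment in its boundary.
\end{enumerate}
It holds for all positive waveforms, and also when $\Omega$ is an orthant or a
convex polytope.

For orthonormal $e_1,e_2$, write
\[
 \xi_\alpha=e_1\cos\alpha+e_2\sin\alpha,\qquad
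 \eta_\alpha=\frac{d\xi_\alpha}{d\alpha},\qquad Z_\alpha=\xi_\alpha^\top Z .
\]

\begin{lemma}\label{lem:reg}
Suppose that, for all but finitely many $\alpha$ modulo $\pi$,
$\E[\eta_\alpha^\top Z\mid Z_\alpha]=m_\alpha(Z_\alpha)$ for a polynomial
$m_\alpha$ of degree less than a fixed $r$.
\begin{enumerate}
\item[(i)] If the closed convex hull of $\Omega$ contains a ray with direction
$e_1$, then the distribution of $Z_\alpha$ does not depend on $\alpha$.
\item[(ii)] If $\Omega$ is bounded, then
$s^*(\alpha)=\sup_{z\in\Omega}\xi_\alpha^\top z$ is differentiable.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients of $m_\alpha$ solve the linear system
\[
 \E[m_\alpha(Z_\alpha)Z_\alpha^je^{-Z_\alpha^2}]
 =\E[\eta_\alpha^\top Z\,Z_\alpha^je^{-Z_\alpha^2}],\qquad 0\le j<r .
\]
Its matrix is positive definite, and both the matrix and the right-hand side
are continuous in $\alpha$. Hence the coefficients extend continuously to all
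$\alpha$. If $\psi(\alpha,s)$ is $C^1$ and bounded with bounded derivatives,
then $\E[\psi(\alpha,Z_\alpha)]$ is $C^1$ in $\alpha$, and outside the
exceptional values
\begin{equation}\label{eq:transport}
 \frac{d}{d\alpha}\E[\psi(\alpha,Z_\alpha)]
 =\E[(\partial_\alpha\psi+m_\alpha\partial_s\psi)(\alpha,Z_\alpha)] .
\end{equation}

(i) Let $\nu$ be the largest degree of the $m_\alpha$, and suppose $\nu\ge2$.
Since $m_{\alpha+\pi}(s)=-m_\alpha(-s)$, the coefficient of $s^\nu$ is non-zero
on some interval $[\alpha_0,\alpha_0+\delta]\subset(-\pi/2,\pi/2)$.
Replacing $e_2$ by $-e_2$ replaces $m_\alpha$ by $-m_{-\alpha}$, so we may
assume that it is positive. Then there are $c,R>0$ such that
$m_\alpha(s)\ge cs^2$ for $s\ge R$ and $\alpha$ in this interval.

Take a smooth non-increasing $\chi$ with $\chi(0)=1$ and $\chi(t)=0$ for
$t\ge\min(1/R,c\delta)$. Put
\[
 \psi(\alpha,s)=\chi\bigl(1/s+c(\alpha-\alpha_0)\bigr)\quad(s>0),
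 \qquad \psi(\alpha,s)=0\quad(s\le0).
\]
This function vanishes for $s\le R$, and for $s>R$ it satisfies
\[
 \partial_\alpha\psi+m_\alpha\partial_s\psi
 =\chi'\cdot\bigl(c-m_\alpha(s)/s^2\bigr)\ge0 .
\]
Thus $\E[\psi(\alpha,Z_\alpha)]$ is non-decreasing on the interval.
It is positive at $\alpha_0$, because $Z_{\alpha_0}$ is unbounded above, and it
is zero at $\alpha_0+\delta$. This is a contradiction.

Hence each $m_\alpha$ is affine. For non-exceptional $\alpha$,
\eqref{eq:standard} gives
$\E[m_\alpha(Z_\alpha)]=\E[Z_\alpha m_\alpha(Z_\alpha)]=0$, so $m_\alpha=0$.
Now (i) follows from \eqref{eq:transport} with $\psi$ independent of $\alpha$.

(ii) Multiply $m_\alpha(s)$ by a smooth cutoff in $s$ that equals one on the
range of all $Z_\alpha$. This does not affect \eqref{eq:transport}.
Let $\Phi_\alpha$ be the flow of $ds/d\alpha=m_\alpha(s)$ with
$\Phi_0={\rm id}$. It consists of increasing diffeomorphisms and is jointly
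$C^1$. Taking $\psi=\psi_0\circ\Phi_\alpha^{-1}$ with
$\psi_0\in C_c^\infty(\R)$ in \eqref{eq:transport} shows that $Z_\alpha$ is
distributed as $\Phi_\alpha(Z_0)$. Therefore $s^*(\alpha)=\Phi_\alpha(s^*(0))$.
\end{proof}

\begin{theorem}\label{th:param}
Under condition {\rm(S)}, the following are equivalent.
\begin{enumerate}
\item[(a)] The waveform $f$ is spherical.
\item[(b)] Each entry of $G_W$ is a rational function of $\Lambda$ on the set
of all non-singular matrices.
\item[(c)] There are finitely many functions $\psi_1,\dots,\psi_k$ on $\Omega$
such that, on some non-empty open set of parameters, all $W$-scores have the
form
\[
 S_i(x,\theta)=\sum_{j=1}^kc_{ij}(\theta)\,\psi_j(\Lambda(x-\mu)).
\]
\end{enumerate}
No regularity is required of $c_{ij}$ or $\psi_j$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:score} and \eqref{eq:sph} show that (a) implies (b).

Assume (b) and fix $K$. With $A=\Lambda^{-1}$, there are polynomials $R_1$ and
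$R_2\ne0$ such that $G(A^\top A,K)R_2(A)=R_1(A)$ for all non-singular $A$.
Multiply by $R_2(A)$, replace $A$ by $UA$, and average over $U\in O(d)$.
A polynomial invariant under $A\mapsto UA$ is a polynomial in $A^\top A$
\cite{Weyl}. We obtain
\[
 D(M)\,G(M,K)=N(M)
\]
with polynomials $N$ and $D\ne0$, of degree at most $\ell$, say.

Fix a symmetric $H$ and expand at $M=I$. Write $\cT=\cT_H$, $u=u_H$ and
$q(t)=D(I+tH)=\sum_{i=0}^\ell q_it^i$. By \eqref{eq:resG},
$t^2\langle u,q(t)(I+t\cT)^{-1}u\rangle$ is a polynomial of degree at most
$\ell+1$. For $j\ge0$, the coefficient of $t^{\ell+j}$ in
$q(t)(I+t\cT)^{-1}u$ is
\[
 (-\cT)^j\tilde u,\qquad\text{where}\quad
 \tilde u=\sum_{i=0}^\ell q_i(-\cT)^{\ell-i}u .
\]
Hence $\langle\cT^ju,\tilde u\rangle=0$ for all $j\ge0$. Since $\tilde u$ is a
linear combination of the $\cT^ju$, it is zero. By \eqref{eq:resv},
$q(t)v_{I+tH,K}$ is then a polynomial in $t$ of degree at most $\ell$.

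As $H$ is arbitrary, the Taylor series of $D(M)v_{M,K}$ at $I$ terminates.
By analyticity, $D(M)v_{M,K}$ is a polynomial with coefficients in $L^2(f)$ on
the whole positive definite cone. So $v_{M,K}$ lies in the span of these
coefficients when $D(M)\ne0$, and by continuity for all $M$.
Letting $K$ run through a basis, we see that all $\nabla\phi_{M,K}=Mv_{M,K}$
lie in one finite-dimensional space. Since $\Omega$ is connected, (c) follows.

Assume (c). The map $\Lambda\mapsto M$ is open. Thus the fields
$\nabla\phi_{M,K}$, for all $K$ and all $M$ in some open set, span a
finite-dimensional space $W$ of smooth fields on $\Omega$.
By analyticity, $\nabla\phi_{M,K}\in W$ for all $M$, and so the limits in
Lemma~\ref{lem:flat} also lie in $W$. The components of the fields in $W$ span
a space of scalar functions, of dimension $r$, say.

Fix orthonormal $e_1,e_2$. For $0\le\alpha<\pi$, let $a_\alpha$ be a function
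as in \eqref{eq:reg} for the pair $\xi_\alpha,\eta_\alpha$. It belongs to this
$r$-dimensional space. Given distinct $\alpha_0,\dots,\alpha_r$, there is a
relation $\sum_jc_ja_{\alpha_j}=0$ with some $c_i\ne0$.
As is usual for ridge functions \cite{DS}, we apply
$\prod_{j\ne i}(\eta_{\alpha_j}^\top\nabla)$. This operator kills
$a_{\alpha_j}$ for $j\ne i$, and acts on $a_{\alpha_i}$ as a non-zero multiple
of $(\xi_{\alpha_i}^\top\nabla)^r$. So all derivatives of $a_{\alpha_i}$ of
order $r$ vanish. Since $\Omega$ is connected, it follows that, with at most
$r$ exceptions, $a_\alpha$ is a polynomial in $\xi_\alpha^\top z$ of degree
less than $r$. By \eqref{eq:reg}, the hypothesis of Lemma~\ref{lem:reg} holds
for every choice of $e_1,e_2$.

Suppose that $\Omega$ is bounded. By (S), a supporting hyperplane, with outer
normal $e_1$, contains two distinct points $b,b'$ of the closed convex hull.
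Take $e_2$ parallel to $b-b'$. Then
$s^*(\alpha)\ge\max(\xi_\alpha^\top b,\xi_\alpha^\top b')$, and all three
quantities agree at $\alpha=0$. So $s^*$ is not differentiable at $0$, contrary
to Lemma~\ref{lem:reg}(ii).

Hence the closed convex hull is unbounded and contains a ray. Take its
direction as $e_1$ and let $e_2$ vary. By Lemma~\ref{lem:reg}(i), $\xi^\top Z$
is distributed as $e_1^\top Z$ for every unit vector $\xi$.
The Cram\'er--Wold theorem gives (a).
\end{proof}

\begin{corollary}\label{cor:param}
{\rm(i)} If {\rm(S)} holds and $f$ is not spherical, then for almost every
$\Lambda$ some $W$-score is not a polynomial.
{\rm(ii)} Suppose that $f$ has independent components, each with a density that
is smooth and positive on an open interval and zero elsewhere. Then $G_W$ is
rational in $\Lambda$ if and only if $f$ is Gaussian.
\end{corollary}

\begin{proof}
(i) Take the squared distance from $\nabla\phi_{M,K}$ to the space of
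polynomial fields of degree at most $k$ in $L^2(f)$, and sum over a basis of
matrices $K$. The result is analytic in $\Lambda$. By Theorem~\ref{th:param}
it vanishes on no open set, so its zero set is null. Take the union over $k$.
(ii) A product of intervals satisfies (S). By Maxwell's theorem, a spherical
distribution with independent components is Gaussian.
\end{proof}

\section{Dependence on the observations}\label{sec:data}

For positive waveforms, polynomial scores can be excluded at every single
parameter value.

\begin{lemma}\label{lem:poly}
If $f$ is positive and a $W$-score $S(\cdot,\theta)$ is a polynomial, then its
degree is at most two.
\end{lemma}

\begin{proof}
Suppose that the degree is $k\ge3$. By Lemma~\ref{lem:score}, subtracting an
affine field from $\nabla_xS$ gives a square integrable field $w$ with
$\nabla\cdot(pw)=0$. Write $x=r\omega$ with $\|\omega\|=1$, and let
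$r^kq(\omega)$ be the leading part of $S$. Changing the signs of $S$ and $w$ if
necessary, assume $q^*=\max q>0$. With $\nabla_\omega$ the gradient on the
sphere,
\[
 w=r^{k-1}(kq\,\omega+\nabla_\omega q)+O(r^{k-2})\qquad(r\to\infty).
\]
For $V(x)=q(\omega)-r^{-1/2}$ we have
$\nabla V=r^{-1}\nabla_\omega q+\frac12r^{-3/2}\omega$, and so
\[
 w^\top\nabla V=r^{k-2}\|\nabla_\omega q\|^2+\frac k2\,q\,r^{k-5/2}+O(r^{k-3}).
\]
On the non-empty open set $\{V>q^*-\delta\}$, we have $q>q^*-\delta$ and
$r>\delta^{-2}$. Hence $w^\top\nabla V>0$ there if $\delta>0$ is small.
The function $\psi=\max(V-q^*+\delta,0)$ is Lipschitz, and
$\E_\theta[w^\top\nabla\psi]>0$ because $p>0$.
This contradicts the orthogonality of $w$ to gradients.
\end{proof}

\begin{theorem}\label{th:data}
Let $f$ be positive and not spherical.
\begin{enumerate}
\item[(a)] At every $\theta$, some $W$-score is not a polynomial in $x$.
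\item[(b)] If $\sum_{t=1}^nS_i(x_t,\theta)=\sum_{t=1}^nS_i(y_t,\theta)$ for all
$i$ and $\theta$, then $(y_1,\dots,y_n)$ is a permutation of
$(x_1,\dots,x_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that all scores at $\theta$ are polynomials, and let $K$ be
antisymmetric. By Lemma~\ref{lem:poly}, $v_{M,K}=M^{-1}(Bz+b)$ with $B$
symmetric. By \eqref{eq:affine}, $b=0$ and $M^{-1}B$ is antisymmetric.
Thus $\tr(BM^{-1}B)=0$, which gives $B=0$. Hence $Kz\in\cD$ for every
antisymmetric $K$, so $f$ is spherical.

(b) By (a), some $\phi=\phi_{I,K}$ is not a polynomial.
Given $b\in\R^d$, $\rho>0$ and $U\in SO(d)$, choose $\theta$ with
$\Lambda(x-\mu)=b+\rho Ux$. Then $M=\rho^{-2}I$, and $\phi_{M,K}$ equals
$\rho^{-2}\phi$ up to a constant. Therefore
\[
 \sum_t\phi(b+\rho Ux_t)=\sum_t\phi(b+\rho Uy_t).
\]
As in the theory of mean value identities \cite{Zalcman}, we differentiate $k$
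times in $\rho$ and let $\rho\to0$. This gives $Q_{k,U}(\nabla)\phi=0$ on
$\R^d$, where
\[
 Q_{k,U}(\zeta)=\sum_t(\zeta^\top Ux_t)^k-\sum_t(\zeta^\top Uy_t)^k .
\]

Suppose that the samples differ as multisets, and let
$0\ne\zeta\in\mathbb{C}^d$. The real or imaginary part of $\zeta$ is non-zero.
So for a generic rotation $U$, the map $x\mapsto\zeta^\top Ux$ is injective on
the finite set of all sample points. The two multisets of values then differ,
and Newton's identities give $Q_{k,U}(\zeta)\ne0$ for some $k$.
Thus the polynomials $Q_{k,U}$ have no common zero other than the origin.
By Hilbert's Nullstellensatz, the ideal that they generate contains
$\zeta_1^\ell,\dots,\zeta_d^\ell$ for some $\ell$.
Hence $\partial_j^\ell\phi=0$ for every $j$, and $\phi$ is a polynomial.
This is a contradiction.
\end{proof}

We deduce a lower bound of Pitman--Koopman--Darmois type. Suppose that the
scores are integrable and normalized to mean zero, so that the estimating
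equations are defined. Say that a statistic $T$ of $n$ observations
\emph{suffices for $W$-estimation} if any two samples with the same value of
$T$ give the same set of solutions $\theta$ whenever the same finite list of
further observations is appended to both. For spherical $f$, the first two
moments suffice, and they consist of $d(d+3)/2$ numbers for every $n$.

\begin{corollary}\label{cor:memory}
Let $f$ be positive and not spherical, with integrable $W$-scores.
A statistic that suffices for $W$-estimation determines the sample up to order.
If it is a continuous map into $\R^k$, then $k\ge nd$.
\end{corollary}

\begin{proof}
Let $(x_t)$ and $(y_t)$ differ as multisets. By Theorem~\ref{th:data}, their
score sums differ at some $\theta$. Let $S=(S_1,\dots,S_m)$ be a basis of the
span of the scores at $\theta$. We claim that the set $\Gamma$ of finite sums
of values of $S$ is $\R^m$.

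Since the scores have mean zero, every non-zero linear combination of the $S_i$
takes both signs. In particular none is constant, so the vectors
$\partial_jS(x)$ span $\R^m$. Hence $(u_1,\dots,u_m)\mapsto\sum_jS(u_j)$ is a
submersion at some point. So $\Gamma$ contains a ball $B(c,\delta)$, and with
it $B(Nc,N\delta)$ for every integer $N\ge1$.
The sign property also shows that the convex cone generated by the values of
$S$ is $\R^m$. Thus $-c=\sum_ja_jS(u_j')$ for finitely many points $u_j'$ and
$a_j\ge0$. Adding $\sum_j\lfloor Na_j\rfloor S(u_j')=-Nc+O(1)$ to
$B(Nc,N\delta)$ and letting $N\to\infty$ proves the claim.

We can therefore append observations that make $\theta$ a solution for the
first sample. It is then not a solution for the second, so $T$ separates the
two samples. Finally, $T$ is injective near any sample with distinct points,
and invariance of domain gives $k\ge nd$ when $T$ is continuous.
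\end{proof}

\section{Dependence on the waveform}\label{sec:wave}

We need a unique continuation property of the X-ray transform. For compactly
supported fields it is due to Ilmavirta and M\"onkk\"onen \cite{IM}.
Our fields are only integrable, so we include a proof in the Appendix.

\begin{lemma}\label{lem:ucp}
Let $b$ be a smooth integrable vector field on $\R^2$, and let $\mathcal{B}$ be
an open disc. If $\nabla\cdot b=0$ on $\mathcal{B}$ and $b$ has zero flux
across almost every line meeting $\mathcal{B}$, then $\nabla\cdot b=0$ on
$\R^2$.
\end{lemma}

\begin{theorem}\label{th:wave}
Let $f$ and $\tilde f$ be positive waveforms whose two-dimensional marginals
all have smooth densities. Suppose that their $W$-scores agree, up to additive
constants, on a non-empty open set of parameters.
Then either $f=\tilde f$, or both are spherical.
\end{theorem}

The condition on the marginals is automatic if $d=2$, or if all partial
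derivatives of the two waveforms are integrable.

\begin{proof}
Assume $f\ne\tilde f$. For each waveform, $M\mapsto v_{M,K}$ is analytic with
values in $L^2$ of any ball. So the two waveforms have the same $v_{M,K}$ for
all $M$ and $K$.

First, let $d=2$. Let $J$ be the rotation by $\pi/2$ and
$\curl u=\partial_1u_2-\partial_2u_1$. Define $y_M=Kz-v_{M,K}$ for
$K=M^{-1}J/2$. Since $v_{M,K}=Kz$ whenever $MK$ is symmetric, we have
\begin{equation}\label{eq:y}
 \curl(My_M)=1,\qquad Kz-v_{M,K}=\curl(MKz)\,y_M\quad\text{for every }K .
\end{equation}
Put $h=\tilde f/f$ and $X=J\nabla h/f$. The open set $O=\{\nabla h\ne0\}$ is
not empty. Both $fy_M$ and $\tilde fy_M$ have zero divergence, so
$y_M^\top\nabla h=0$. Thus $y_M=\lambda_MX$ on $O$ for a smooth function
$\lambda_M$. Since $\nabla\cdot(fX)=0$, we get $X^\top\nabla\lambda_M=0$.
That is, $\lambda_M$ is constant along the level curves of $h$ in $O$.

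\emph{Step 1: some level curve is a closed loop.}
By the coarea formula,
\[
 \int_\R\int_{O\cap\{h=c\}}|\lambda_I|\,ds\,dc=\int_Of\,\|y_I\|\,dz<\infty .
\]
By Sard's theorem, almost every $c$ is a regular value. A non-compact component
of a regular level set is unbounded, so it has infinite length. If all
components of regular level sets were non-compact, the inner integral would
therefore be $0$ or $\infty$ for almost every $c$. Then $y_I=0$ on $O$,
contrary to \eqref{eq:y}. Hence some regular level set has a compact component.
Around it there is an open annulus $\mathcal{A}\subset O$ filled by simple
closed level curves $\Gamma_c$, with $c$ in an interval.

\emph{Step 2: the fields $y_M$ are affine on $\mathcal{A}$.}
By Green's theorem and \eqref{eq:y}, the area enclosed by $\Gamma_c$ is
$\pm\lambda_M\int_{\Gamma_c}X^\top MX\,ds/\|X\|$, where the sign is the
orientation of $X$. Hence, on $\Gamma_c$,
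\[
 \lambda_M=\frac1{\tr(MB(c))},\qquad
 B(c)=\pm\frac1{{\rm area}(\Gamma_c)}\int_{\Gamma_c}\frac{XX^\top}{\|X\|}\,ds .
\]
The matrix $B(c)$ is definite, smooth in $c$ and independent of $M$.
Substituting $y_M=X/\tr(MB(h))$ into $\curl(My_M)=1$ gives
\[
 f\,(X^\top MX)\,\tr(MB')=\tr(MB)\,\{\curl(MX)-\tr(MB)\}.
\]
At each point of $\mathcal{A}$, both sides are products of linear forms in the
symmetric matrix $M$. The form $\tr(MB)$ does not divide $X^\top MX$, because
$B$ has rank two and $XX^\top$ has rank one. So it divides $\tr(MB')$.
Thus $B'(c)$ is a multiple of $B(c)$, and $B(c)=\beta(c)B_0$ for a fixed
definite matrix $B_0$. With $Y=X/\beta(h)$, we obtain on $\mathcal{A}$
\begin{equation}\label{eq:Y}
 y_M=\frac{Y}{\tr(MB_0)},\qquad \curl(MY)=\tr(MB_0)\quad\text{for all }M .
\end{equation}
The second identity says that $\partial_1Y_2$, $\partial_2Y_1$ and
$\partial_1Y_1-\partial_2Y_2$ are constant. Hence all second derivatives of $Y$
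vanish. We extend $Y$ to $\R^2$ as a non-zero affine field.

\emph{Step 3: from $\mathcal{A}$ to the plane.}
Fix a disc $\mathcal{B}\subset\mathcal{A}$ and a unit vector $\xi$. Put
$\eta=J\xi$, $K=\xi\eta^\top$ and
$M_\varepsilon=\xi\xi^\top+\varepsilon\eta\eta^\top$.
Then $M_\varepsilon K=K$ and $\curl(Kz)=-1$. By \eqref{eq:y} and \eqref{eq:Y},
\[
 \nabla\phi_{M_\varepsilon,K}=Kz+\frac{M_\varepsilon Y}{\tr(M_\varepsilon B_0)}
 \quad\text{on }\mathcal{B}.
\]
Let $m(s)=\E[\eta^\top Z\mid\xi^\top Z=s]$. Letting $\varepsilon\to0$ and using
Lemma~\ref{lem:flat}, we get
\begin{equation}\label{eq:strip}
 m(\xi^\top z)=\eta^\top z+\frac{\xi^\top Y(z)}{\xi^\top B_0\xi}
\end{equation}
almost everywhere on $\mathcal{B}$. The right-hand side is affine on $\R^2$,
and on $\mathcal{B}$ it depends only on $\xi^\top z$. So it does so everywhere,
and \eqref{eq:strip} holds along the whole of almost every line
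$\{\xi^\top z=s\}$ that meets $\mathcal{B}$. Multiply \eqref{eq:strip} by $f$
and integrate along such a line. By the definition of $m$, the flux of $fY$
across the line is zero.

The field $fY$ is integrable, and it has zero divergence on $\mathcal{B}$ by
\eqref{eq:Y}. Lemma~\ref{lem:ucp} gives $Y\in\cD$. By \eqref{eq:affine}, $Y$ is
a non-zero multiple of $Jz$, so $f$ is spherical. Exchanging $f$ and $\tilde f$
completes the case $d=2$.

Now let $d\ge3$. By the Cram\'er--Wold theorem, the marginals of $f$ and
$\tilde f$ differ in some direction $e_1$. Let $L$ be any plane containing
$e_1$. The two marginals on $L$ are distinct positive waveforms.
Apply Lemma~\ref{lem:flat} along a sequence that converges weakly in both
$L^2(f)$ and $L^2(\tilde f)$. The two limits agree as distributions, so the
marginals on $L$ have the same scores. By the planar case, both are spherical.
Hence every one-dimensional marginal of $f$ equals its marginal in the
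direction $e_1$, and $f$ is spherical. The same holds for $\tilde f$.
\end{proof}

\section{Waveforms with bounded support}\label{sec:ex}

Connectedness cannot be dropped from Theorem~\ref{th:param}.
Call a waveform a \emph{ball mixture} if
\[
 f(z)=\sum_{j=1}^N\pi_jf_j(z-a_j),\qquad N\ge2,\quad\pi_j>0,
\]
where each $f_j$ is a smooth spherical density on $\R^d$ that is positive
exactly on an open ball, and the closures of the translated balls are disjoint.
A ball mixture is not spherical. Let $\sigma_j^2I$ be the covariance of $f_j$,
and put $\sigma^2=\sum_j\pi_j\sigma_j^2$.

\begin{proposition}\label{prop:balls}
Let $B$ be as in \eqref{eq:sph}. For a ball mixture,
\begin{gather*}
 \nabla\phi_{M,K}(z)=MKa_j+B(z-a_j)\quad\text{on the $j$-th ball},\\
 G(M,K)=(1-\sigma^2)\tr(K^\top MK)+\sigma^2\tr(BM^{-1}B).
\end{gather*}
In particular, $G_W$ is rational in $\Lambda$.
Every waveform is a limit of ball mixtures in total variation.
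\end{proposition}

\begin{proof}
The stated field is the gradient of a function in $C_c^\infty(\R^d)$, because
the closed balls are disjoint. Call it $Mv$. On the $j$-th ball,
$Kz-v=(K-M^{-1}B)(z-a_j)$ is an infinitesimal rotation about $a_j$.
So $Kz-v\in\cD$, and \eqref{eq:char} holds. The formula for $G$ follows from
$\sum_j\pi_ja_ja_j^\top=(1-\sigma^2)I$.

Let $f$ be any waveform. By Vitali's covering theorem and the continuity of $f$
on $\Omega$, there are finite sums $f^{(k)}$ of the above form, not yet
normalized, with radii at most $1/k$ and
$\int(1+\|z\|^2)|f^{(k)}-f|\,dz\to0$.
Fix a non-zero continuous $\chi\ge0$ with compact support in $\Omega$.
Multiply each $\pi_j$ by $1+\chi(a_j)q(a_j)$, where $q$ is a polynomial of
degree at most two. The change in the moments of order at most two is linear in
$q$. Its matrix converges to the Gram matrix of the monomials under $\chi f$,
which is invertible. Hence, for large $k$, some $q=q_k\to0$ restores unit mass
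and \eqref{eq:standard}.
\end{proof}

The gradients in Proposition~\ref{prop:balls} do not depend on the radial
profiles $f_j$. So positivity cannot be dropped from Theorem~\ref{th:wave}.

Nor can it be dropped from Theorem~\ref{th:data}(a). This follows from the
classical potential flow in a rotating triangular vessel \cite{Lamb}.
Let $f$ be uniform on the equilateral triangle bounded by the three lines on
which
\[
 \psi(z)=z_1^3-3z_1z_2^2-3\sqrt2\,\|z\|^2+8\sqrt2
\]
vanishes. It satisfies \eqref{eq:standard}. The field $J\nabla\psi$ has zero
divergence and is tangent to the sides, so it lies in $\cD$. Moreover,
\[
 -\frac{J\nabla\psi}{6\sqrt2}=Jz-\nabla\phi,\qquad
 \phi(z)=\frac{3z_1^2z_2-z_2^3}{6\sqrt2}.
\]
Thus $\phi_{I,J}=\phi$, and all scores at $\Lambda=I$ are polynomials of degree
at most three. By Corollary~\ref{cor:param}, however, some score of this model
is not a polynomial for almost every $\Lambda$.

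\section{Conclusion}\label{sec:conc}

For positive waveforms in dimension $d\ge2$, the elliptically symmetric models
of \cite{AM} are the only affine deformation models with a rational Wasserstein
information matrix or a finite expansion of the scores. For every other
positive waveform, the estimating functions determine the unordered sample.
Among positive waveforms with smooth planar marginals, the scores also
determine a non-spherical waveform.

Three questions remain open. We have not decided whether
Theorem~\ref{th:param} holds when $\Omega$ is connected and its convex hull is
bounded and strictly convex. We have excluded rational formulas and finite
expansions, but not, for example, an information matrix that is algebraic in
$\Lambda$. Finally, Theorem~\ref{th:wave} assumes equal score functions. It
would be interesting to know whether equality of the resulting estimators is
enough.

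\appendix

\section{Proof of Lemma~\ref{lem:ucp}}

On $\mathcal{B}$ we can write $b=J\nabla\psi$, where $J$ is the rotation by
$\pi/2$. Subtract $J\nabla(\chi\psi)$ from $b$, where
$\chi\in C_c^\infty(\mathcal{B})$ equals one on a smaller disc. This changes
neither the divergence nor the flux across any line. After shrinking
$\mathcal{B}$, we may thus assume that $b=0$ on $\mathcal{B}$.

For $x\in\mathcal{B}$ and $e_\alpha=(\cos\alpha,\sin\alpha)^\top$, put
$F(\alpha)=\int_0^\infty(Je_\alpha)^\top b(x+re_\alpha)\,dr$.
The flux across the line $x+\R e_\alpha$ is $F(\alpha)-F(\alpha+\pi)$.
Hence, for almost every $x\in\mathcal{B}$, the function $F$ is $\pi$-periodic
almost everywhere. The Hessian of the Euclidean norm at $re_\alpha$ is
$(Je_\alpha)(Je_\alpha)^\top/r$. In polar coordinates, therefore,
\[
 \int(\nabla_y^2\|y-x\|)\,b(y)\,dy
 =\int_0^{2\pi}F(\alpha)\,Je_\alpha\,d\alpha=0 .
\]
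The left-hand side converges absolutely and is smooth in $x\in\mathcal{B}$,
because $b$ is integrable and vanishes on $\mathcal{B}$. So it vanishes on all
of $\mathcal{B}$. Taking its divergence and using $\Delta\|y\|=\|y\|^{-1}$, we
find that
\[
 U(x,\tau)=\int b(y)^\top\nabla_y(\|y-x\|^2+\tau^2)^{-1/2}\,dy
\]
vanishes on $\mathcal{B}\times\{0\}$.

The function $U$ is harmonic on the connected open subset
$\{\tau\ne0\}\cup(\mathcal{B}\times\R)$ of $\R^3$, and it is even in $\tau$.
So $U=\partial_\tau U=0$ on $\mathcal{B}\times\{0\}$. By the Laplace equation,
all derivatives of $U$ vanish there, and $U\equiv0$ by analyticity.
For $\tau>0$ we have $\partial_\tau U=2\pi\,\nabla\cdot(P_\tau*b)$, where
$P_\tau(x)=\tau(\|x\|^2+\tau^2)^{-3/2}/(2\pi)$ is the Poisson kernel.
Since $P_\tau*b\to b$ in $L^1$ as $\tau\to0$, we conclude that
$\nabla\cdot b=0$. \qed

\end{document}
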